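# When Dual Consistency Computes the Minimal Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual consistency (DC) infers inconsistent pairs of values from singleton checks, and coincides with path consistency on binary networks. We determine when it finds all inconsistent pairs. We consider constraint languages on a finite domain that contain the constants and are closed under primitive positive definitions, with no bound on arity. For such a language, strong DC computes the minimal network of every instance iff it does so for instances with four variables. This holds iff the language contains no quaternary relation of a simple form, called a trap. The same condition characterizes when conservative DC, combined with singleton arc consistency, makes all domains and binary constraints minimal, and when strong DC filters as much as strong 2-singleton arc consistency. The condition is decidable. On $d$ values, it forces a near-unanimity polymorphism of arity $O(d^2)$, and this order is optimal.

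## 1. Introduction

The *minimal network* of a constraint network (CN) records which values and which pairs of values occur in a solution. Computing it is NP-hard, and Montanari (1974) introduced path consistency (PC) as a polynomial approximation. A basic question since then has been to identify the constraints for which such an approximation is exact.

Lecoutre, Cardon, and Vion (2011) compare the consistencies that remove pairs of values. Their study centers on *dual consistency* (DC), which extends PC to constraints of any arity. On one side of DC lies its conservative restriction (CDC), which adds no constraint to the network. On the other lies 2-singleton arc consistency (2SAC), which they find too expensive in practice. Both comparisons are strict on arbitrary networks. One would like to know on which constraints 2SAC brings nothing, and on which DC, or even CDC, removes everything that can be removed.

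For *deciding* satisfiability, the answer is known: singleton arc consistency (SAC) solves every finite-domain language that any fixed level of local consistency solves (Barto & Kozik, 2014; Kozik, 2016). For *filtering*, the classical sufficient condition is a majority polymorphism (Bergman, 1977; Feder & Vardi, 1998; Jeavons, Cohen, & Cooper, 1998). Bliek and Sam-Haroud (1999) give a conservative result for convex constraints on triangulated graphs.

The closest work is that of Barto, Kozik, Tan, and Valeriote (2020). Their theorem for pairs says that a finite idempotent algebra has a 4-ary near-unanimity operation iff PC is exact on the binary networks over its *square*, where a variable may hold two values at once. They ask for a characterization that does not involve the square, and for one that covers constraints of higher arity.

In this paper, we give such a characterization for DC. It applies to every finite-domain language that contains the constants and is closed under primitive positive definitions. For these languages we show the following.

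1. Strong DC is exact iff the language contains no *trap*, a quaternary relation on which both singleton checks miss the same nogood. Any failure is therefore visible on four variables.
2. SAC+CDC is exact, on the constraints that it keeps, for precisely the same languages. These are also the languages on which strong DC and strong 2SAC agree.
3. A 4-ary near-unanimity polymorphism is sufficient but far from necessary. On $d$ values, a language without traps may need a near-unanimity arity of order $d^2$, and never needs more.

Closure matters for necessity, because the counterexamples use a quaternary constraint. For a set of binary relations only, our criterion applied to its closure is sufficient for the exactness of PC. We do not characterize that case.

Section 2 gives the background. Section 3 introduces traps, states the main theorem and shows that traps defeat DC. Section 4 proves that they are the only obstruction; its main new step is Proposition 6. Section 5 draws some consequences.

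## 2. Technical Background

### 2.1 Constraint Networks and Consistencies

Values are taken from a finite set $D$ of size $d\ge 2$. In a CN $P$, each variable $x$ has a domain $\mathrm{dom}(x)\subseteq D$, and each constraint imposes a relation on a list of distinct variables. No two constraints have the same scope, and universal constraints are allowed.

A *pair* is an instantiation $\{(x,a),(y,b)\}$ of two distinct variables. It is *locally consistent* iff it respects both domains and the binary constraint on $x,y$, if there is one. The CN $P|_I$ is obtained by making the assignments of an instantiation $I$. We write $GAC(P)$ for the closure of $P$ under generalized arc consistency, and $\bot$ for a CN with an empty domain. By convention, $\bot$ has no values.

A *box* of $P$ is a family $U$ of non-empty sets $U_x\subseteq\mathrm{dom}(x)$ such that $P$ restricted to these sets is GAC-consistent. Thus $GAC(P|_I)\neq\bot$ iff some box has $U_x=\{a\}$ for all $(x,a)\in I$.

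**Definition 1** (Consistencies). *Let $P$ be a CN.*

- *A value $(x,a)$ is SAC-consistent iff $GAC(P|_{x=a})\ne\bot$.*
- *A pair $\{(x,a),(y,b)\}$ is DC-consistent iff $(y,b)$ is a value of $GAC(P|_{x=a})$ and $(x,a)$ is a value of $GAC(P|_{y=b})$. It is 2SAC-consistent iff $GAC(P|_{x=a,y=b})\neq\bot$.*
- *$P$ is SAC-consistent iff all its values are. It is DC-consistent (2SAC-consistent) iff all its locally consistent pairs are. CDC requires DC only of pairs on the scope of a binary constraint.*

The strong variants sDC and s2SAC also require GAC. We use the following results of Lecoutre et al. (2011). Each of these consistencies has a closure, which is the greatest consistent CN below $P$ and has the same solutions as $P$. Moreover, s2SAC is stronger than sDC, which is stronger than SAC+CDC. The last two are the properties enforced by their algorithms sDC1 and sCDC1.

**Definition 2** (Exactness). *sDC is* exact *on $P$ iff every value and every locally consistent pair of $sDC(P)$ extends to a solution. SAC+CDC is* exact *on $P$ iff, in its closure, every value and every locally consistent pair on the scope of a binary constraint extends to a solution.*

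### 2.2 Constraint Languages

A *primitive positive (pp) definition* builds a relation from others using conjunction, equality and existential quantification. A *closed language* is a set $\Gamma$ of relations on $D$ that contains every singleton $\{a\}$ and is closed under pp-definitions. From now on, $\Gamma$ is a closed language. A CN is *over* $\Gamma$ iff its domains and relations belong to $\Gamma$.

A *polymorphism* of $\Gamma$ is an operation that preserves each of its relations when applied coordinatewise. Because of the singletons, every polymorphism $g$ is idempotent: $g(u,\dots,u)=u$. Every relation preserved by all polymorphisms belongs to $\Gamma$ (Geiger, 1968).

**Proposition 1.** *The sDC and SAC+CDC closures of a CN over $\Gamma$ are over $\Gamma$.*

*Proof.* If $U^1,\dots,U^r$ are boxes and $g$ is an $r$-ary polymorphism, then the sets $g(U^1_z,\dots,U^r_z)$ form a box: supports are obtained by applying $g$ to supports. This box is a singleton wherever all the $U^i$ are. Hence the values of a variable that survive GAC, its SAC-consistent values, and the DC-consistent pairs on two variables all form relations of $\Gamma$. The closures are reached by repeatedly restricting to such relations. □

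An operation $f$ of arity $m\ge3$ is a *near-unanimity (NU)* operation iff it returns $u$ whenever all its arguments, with at most one exception, equal $u$. Let $R\subseteq S$ be relations preserved by $f$. We say that $R$ *absorbs* $S$ iff $f$ maps any $m$ tuples of $S$, at most one of which is outside $R$, into $R$.

A relation is *subdirect on $B$* iff each of its unary projections is $B$. A relation $T$ is *critical* at a tuple $\tau\notin T$ iff, for each $i$, some tuple of $T$ differs from $\tau$ only at coordinate $i$. If a non-empty relation misses $\tau$, then its projection on a minimal set of coordinates on which $\tau$ is still missed is critical.

We rely on four published results.

**Theorem 1** (Baker & Pixley, 1975; Jeavons et al., 1998). *$\Gamma$ has an $m$-ary NU polymorphism iff it has no critical relation of arity at least $m$.*

**Theorem 2** (Barto, Kozik, & Willard, 2012; see Kozik, 2016, Proposition 4.4). *Let $R$ and $S$ be subdirect on a finite set $A$. If $R$ absorbs $S$ and $S$ contains every constant tuple over $A$, then $R$ contains a constant tuple.*

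**Theorem 3** (Bulatov, 2005; Barto, Kozik, & Niven, 2009). *A finite symmetric digraph that has an NU polymorphism and a closed walk of odd length has a loop.*

**Theorem 4.** *If $\Gamma$ has no NU polymorphism, then there is a unary relation $D'\in\Gamma$ for which one of the following holds.*

(a) *For some non-empty $C\subsetneq D'$, the relation $D'^{\,r}\setminus(D'\setminus C)^r$ belongs to $\Gamma$ for every $r$.*

(b) *There is a map $h$ from $D'$ onto a non-trivial abelian group, through which every polymorphism induces an affine operation.*

Theorem 4 combines standard facts. If (a) fails, then $\Gamma$ has a cube polymorphism (Marković, Maróti, & McKenzie, 2012). The associated variety is then congruence modular, and without an NU operation it is not congruence distributive (Berman et al., 2010). It therefore admits the affine type and omits the unary type (Hobby & McKenzie, 1988). For an idempotent algebra, this gives (b) (Valeriote, 2009).

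## 3. Traps

### 3.1 The Characterization

Fix $a,b\in D$, and write $a^p$ for the constant tuple of length $p$. For $R\subseteq D^p\times D^q$, the *left slice* of $R$ is $\{\bar x\mid(\bar x,b^q)\in R\}$ and its *right slice* is $\{\bar y\mid (a^p,\bar y)\in R\}$. We view binary relations as digraphs.

**Definition 3** (Trap). *A digraph* suspends *a vertex $v$ iff it has no loop at $v$, but has an infinite forward walk and an infinite backward walk from $v$. A relation $R\subseteq D^2\times D^2$ is a* trap *iff, for some $a$ and $b$, its left slice suspends $a$ and its right slice suspends $b$.*

Let $Q(R)$ be the CN with domains $D$ and constraints
$$R(x_1,x_2,y_1,y_2),\qquad x_1=x_2,\qquad y_1=y_2,$$
together with a universal constraint on $x_1,y_1$. Then $R$ is a trap exactly when some pair on $x_1,y_1$ passes both singleton checks in $Q(R)$ without extending to a solution. The clause $x_1\lor x_2\lor y_1\lor y_2$ is an example, with $a=b=0$.

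Two shapes of trap turn out to suffice. Their tuples are the columns of the following matrices:
$$
N=\begin{pmatrix}a'&a&a&a\\ a&a'&a&a\\ b&b&b'&b\\ b&b&b&b'\end{pmatrix},\qquad
L=\begin{pmatrix}a_1&a_1&a&a_2&a&a&a&a\\ a_1&a&a_2&a_2&a&a&a&a\\ b&b&b&b&b_1&b_1&b&b_2\\ b&b&b&b&b_1&b&b_2&b_2\end{pmatrix}.
$$

**Theorem 5.** *For a closed language $\Gamma$ on a finite domain, the following are equivalent.*

1. *sDC is exact on every CN over $\Gamma$.*
2. *sDC is exact on every CN over $\Gamma$ with four variables.*
3. *SAC+CDC is exact on every CN over $\Gamma$.*
4. *On every CN over $\Gamma$, sDC and s2SAC leave the same values and locally consistent pairs.*
5. *$\Gamma$ contains no trap.*
6. *For all choices of the values, any relation of $\Gamma$ that contains the columns of $N$, or those of $L$, contains $(a,a,b,b)$.*

The proof is completed in Section 4.3. We begin with the role of $N$.

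**Proposition 2.** *Condition 5 implies Condition 6. Condition 6 implies that $\Gamma$ has an NU polymorphism of arity $d(d-1)+3$.*

*Proof.* A relation that violates Condition 6 is a trap, which gives the first claim.

Let $T\in\Gamma$ be critical at $(t_1,\dots,t_p)$, with $p\ge d(d-1)+3$. For each $i$, choose $c_i\ne t_i$ such that replacing $t_i$ by $c_i$ gives a tuple of $T$. There are $d(d-1)$ possibilities for $(t_i,c_i)$, so two coordinates share a value $(a,a')$. Among the remaining coordinates, two share a value $(b,b')$. Fix every other coordinate $i$ to $t_i$. The resulting relation belongs to $\Gamma$, contains the columns of $N$ and misses $(a,a,b,b)$. Condition 6 excludes this, and Theorem 1 applies. □

The next lemma lets us work on one slice without losing tuples of the other. It also holds with the two sides exchanged.

**Lemma 1.** *Fix $a$, $b$ and $K\subseteq D^q$. Let $\Delta(K)$ be the set of left slices of those relations $R\subseteq D^p\times D^q$ of $\Gamma$, for any $p$, whose right slice contains $K$. Then $\Delta(K)$ is a subset of $\Gamma$ that contains $\{a\}$ and is closed under pp-definitions.*

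*Proof.* Slices are pp-definable with constants, and $\{a\}$ is the left slice of $\{a\}\times D^q$. Given a pp-formula over $\Delta(K)$, replace each slice by a relation it comes from, using the same free variables $\bar y$ everywhere. Setting $\bar y=b^q$ restores the original formula. When $\bar y\in K$, assigning $a$ to all other variables satisfies the new one. □

### 3.2 Traps Defeat Dual Consistency

A pair that passes both checks once could still be removed later, after its supports have been removed. We show that a trap can be transformed so that this does not happen. The next lemma is a standard absorption argument.

**Lemma 2.** *Let a digraph $E$ absorb a digraph $E'$ through an $m$-ary NU operation $f$. If $v$ lies on a closed walk of length $\ell$ in $E$ and on one of length $\ell'$ in $E'$, then it lies on a closed walk of length $(m-1)\ell\ell'+\ell'$ in $E$.*

*Proof.* For $i=1,\dots,m$, go $(i-1)\ell'$ times round the first walk, once round the second, and $(m-i)\ell'$ times round the first. At any step, at most one of these $m$ walks uses an arc outside $E$. Apply $f$ to them step by step. □

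**Proposition 3.** *If $\Gamma$ has an NU polymorphism and a trap, then for some choice of the values, some relation of $\Gamma$ contains the columns of $L$ and misses $(a,a,b,b)$.*

*Proof.* Let $f$ be the NU polymorphism, and let $E$ and $K$ be the left and right slices of the trap. We look for a digraph in $\Delta(K)$ with no loop at $a$, with arcs $(a_1,a)$ and $(a,a_2)$, and with loops at $a_1$ and $a_2$. Below, $E^k$ denotes the $k$-fold composition of $E$.

Suppose first that $a$ lies on no closed walk of $E$. From $a$, a simple cycle can be reached in fewer than $d$ steps, both forwards and backwards. Its length divides $d!$, so $E^{d!}$ is as required.

Suppose now that $a$ lies on a closed walk. We use the following property.

(∗) If $a$ lies on a closed walk of a digraph $F\in\Delta(K)$, then it lies on closed walks of $F$ of all sufficiently large lengths.

To see this, let $F$ be the left slice of $R'$, and define $F'(u,v)$ by $\exists y\,R'(u,v,b,y)$. Then $F$ absorbs $F'$. Since $K$ has an arc leaving $b$, the digraph $F'$ has a loop at $a$. Lemma 2 with $\ell'=1$ gives closed walks of two coprime lengths through $a$, which proves (∗).

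Let $k$ be the largest integer with $(a,a)\notin E^k$, and put $F=E^k\cap(E^k)^{-1}$. This digraph is symmetric and has no loop at $a$. In it, $a$ has a neighbor, because $(a,a)\in E^{2k}$. By (∗), there is a largest odd $\ell$ with $(a,a)\notin F^\ell$. The symmetric digraph $G=F^\ell$ then has a closed walk $a,e,e',a$.

Let $H$ be the subgraph of $G$ induced by the neighbors of $a$. It is preserved by $f$, and it absorbs $G$. Indeed, let $u_1,\dots,u_m$ be non-isolated vertices, all but at most one of which are adjacent to $a$. Then $f(u_1,\dots,u_m)$ is adjacent to a value $f(a,\dots,w,\dots,a)=a$.

The vertex $e$ lies on a closed walk of length 2 in $H$ and of length 3 in $G$. By Lemma 2, $H$ has a closed walk of odd length, and by Theorem 3 it has a loop. So $G$ is as required, with $a_1=a_2$ the looped vertex.

In both cases, the digraph found is the left slice of a new trap, whose right slice contains $K$. Repeating the argument on the right side keeps all arcs of this left slice and gives the result. □

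**Proposition 4.** *If $\Gamma$ has a trap, then there are $R\in\Gamma$ and $a,b\in D$ such that $(a,a,b,b)\notin R$, but the pair $\{(x_1,a),(y_1,b)\}$ is locally consistent in $sDC(Q(R))$.*

*Proof.* It suffices to exhibit an sDC-consistent CN below $Q(R)$ that keeps the pair.

Suppose that $\Gamma$ has an NU polymorphism, or that case (a) of Theorem 4 holds. Then some $R\in\Gamma$ contains the columns of $L$ and misses $(a,a,b,b)$. In the first case, this is Proposition 3. In the second, take $r=4$, $a=b\in D'\setminus C$ and $a_1=a_2=b_1=b_2\in C$.

Restrict the $x_i$ to $X=\{a,a_1,a_2\}$ and the $y_j$ to $Y=\{b,b_1,b_2\}$, and impose $x_i=a\lor y_j=b$ for all $i,j$. The resulting CN has the boxes
$$(\{a\},\{a\},Y,Y)\quad\text{and}\quad(X,X,\{b\},\{b\}),$$
as well as the solutions $(a_k,a_k,b,b)$ and $(a,a,b_k,b_k)$ for $k=1,2$. These boxes cover all values, so the CN is GAC-consistent. They also show that every pair taken from $(a,a,b,b)$ is DC-consistent. Every other locally consistent pair lies in one of the solutions.

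In case (b) of Theorem 4, take a non-zero group element $\gamma$ and define $R\subseteq D'^{\,4}$ by
$$h(x_1)-h(x_2)+h(y_1)-h(y_2)=\gamma .$$
Idempotent affine operations preserve this equation, so $R\in\Gamma$. Restrict all domains to $D'$. For every $e\in D'$, both $(\{e\},\{e\},D',D')$ and $(D',D',\{e\},\{e\})$ are boxes, so the CN is sDC-consistent. Any $a,b\in D'$ will do. □

## 4. Languages without Traps

This section has three parts. We first reduce the existence of a solution to a GAC test. The failure of this test is witnessed by a tree that may contain many copies of each assigned variable. We then show how to reduce the number of copies of one variable to two. Finally, we do so for both variables of a pair, which produces a trap.

### 4.1 From Boxes to Solutions

The next proposition is known in substance from the work of Kozik (2016); Chen, Dalmau, and Grußien (2013) treat SAC for majority operations. We derive it from Theorem 2.

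**Proposition 5.** *Let $\Gamma$ have an NU polymorphism $f$, and let $P$ be a SAC-consistent CN over $\Gamma$. Every instantiation $I$ with $GAC(P|_I)\neq\bot$ extends to a solution.*

*Proof.* Call a variable *shared* iff it occurs in at least two constraints. We use induction on the number of shared variables.

Let $z$ be shared and let $e\in\mathrm{dom}(z)$. Give each constraint on $z$ its own copy of $z$. The new CN has fewer shared variables, and it is SAC-consistent because boxes of $P$ yield boxes of it. For the same reason, it has a box in which all copies of $z$ are assigned $e$. By induction, this assignment extends to a solution. Hence every value of a shared variable occurs in a solution of $P$.

Among the boxes of $P|_I$, choose $U$ with the most singletons. If $U_z$ is a singleton for every shared $z$, then choosing a support in $U$ for each constraint gives a solution. This includes the base case. Assume therefore that $|U_z|\ge2$ for some shared $z$.

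Let $n$ be the number of variables, let $M\ge 2$ bound the number of tuples of each constraint, and put $r=dM^{nd}$. A *polynomial* is a family of maps, one for each variable $w$, of the form
$$t_w(u_1,\dots,u_r)=g(u_1,\dots,u_r,s_1[w],\dots,s_l[w]),$$
where $g$ is a polymorphism and $s_1,\dots,s_l$ are solutions. Polynomials preserve the domains and constraints of $P$. Call $t$ *idempotent* iff every $t_w$ is idempotent. Applying $f$ to polynomials, all but at most one of which are idempotent, gives an idempotent polynomial.

Let $\Sigma$ be the set of lists in $U_z^r$ that use every element of $U_z$, and put
$$R=\{(t_z(u))_{u\in\Sigma}\mid t\text{ is an idempotent polynomial}\}.$$
Each list of $\Sigma$ is obtained from any other by reindexing, so $R$ is subdirect on a single set $A\subseteq\mathrm{dom}(z)$. Let $S$ be the set of tuples over $A$ obtained in the same way from arbitrary polynomials. Then $R$ absorbs $S$. Also, $S$ contains all constant tuples over $A$, because every value of $z$ occurs in a solution. By Theorem 2, some idempotent polynomial $t$ has $t_z$ constant on $\Sigma$.

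Let $U^k_w$ be the set of values $t_w(u)$, where $u\in U_w^r$ uses every element of $U_w$ at least $k$ times. These sets decrease with $k$, and are non-empty for $k\le M^{nd}$. Their total size is at most $nd$, so $U^k=U^{kM}$ for some $k\in\{1,M,\dots,M^{nd-1}\}$.

We claim that $U^k$ is a box. Consider a constraint on $w$ and a value $t_w(u)$, where $u$ uses each element of $U_w$ at least $kM$ times. Choose supports $\tau_1,\dots,\tau_r$ in $U$ with $\tau_i[w]=u_i$, using every support in $U$ at least $k$ times. Then $t(\tau_1,\dots,\tau_r)$ is a support for $t_w(u)$ inside $U^k$.

The box $U^k$ keeps the singletons of $U$, and it is also a singleton at $z$. This contradicts the choice of $U$. □

### 4.2 From Many Copies to Two

Given a relation that misses $a^p$, one would like to keep two coordinates and fix the others to $a$. However, the constants may destroy the infinite walks through $a$. The proof below first *increases* the arity as far as possible, and then shows that the walks survive for some two coordinates.

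**Proposition 6.** *Let $\Delta$ be a set of relations that contains $\{a\}$, is closed under pp-definitions and is preserved by an NU operation. Let $a\in B$ and $p\ge2$. Suppose that some $T\subseteq B^p$ in $\Delta$ misses $a^p$, and that all binary projections of $T$ are reflexive on $B$. Then some digraph in $\Delta$ suspends $a$.*

*Proof.* Let $\mathcal T$ be the set of relations, of any arity, that satisfy the hypotheses on $T$ and are critical at the constant tuple of $a$'s. It is non-empty, since it contains a projection of $T$. Its arities are at least 3, and are bounded by Theorem 1. Rename so that $p$ is the largest arity in $\mathcal T$, and $T$ is maximal under inclusion among the members of arity $p$.

Write $\pi_{jk}$ for the projection of $T$ on the coordinates $(j,k)$. For each $i$, let $c_i$ be a value such that $T$ contains the tuple with $c_i$ at coordinate $i$ and $a$ elsewhere.

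Assume that no digraph in $\Delta$ suspends $a$. Let $E_{ji}\in\Delta$ be the digraph from coordinate $j$ to coordinate $i$ obtained by fixing the other coordinates to $a$. It has no loop at $a$, and $E_{ij}$ is its inverse. Say that $j$ *dominates* $i$ iff $E_{ji}$ has no infinite forward walk from $a$. By our assumption, of any two coordinates, one dominates the other.

*Claim. If $j$ dominates $i$, then there is $k\notin\{i,j\}$ such that $T$ is closed under replacing the $i$th entry of a tuple by any of its $\pi_{jk}$-successors.*

Let $\ell$ be the greatest length of a walk from $a$ in $E_{ji}$. The arc $(a,c_i)$ shows that $\ell\ge1$. Form a conjunction of $\ell+1$ copies of $T$:

- Copy 0 has $z_0$ at coordinate $i$, and $x_h$ at each coordinate $h\ne i$.
- For $1\le s\le\ell$, copy $s$ has $z_{s-1}$ at coordinate $j$, $z_s$ at coordinate $i$, and a fresh variable $w_{sk}$ at each other coordinate $k$.

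Quantifying the $z_s$ gives a relation $T'\in\Delta$. The formula is tree-shaped and $T$ is subdirect on $B$, so any assignment along a path of the tree that respects the binary projections extends to the whole formula. In particular, the binary projections of $T'$ are reflexive on $B$.

The free variables cannot all equal $a$, since $a,z_0,\dots,z_\ell$ would then be a walk of length $\ell+1$ in $E_{ji}$. Take a minimal set $V$ of free variables that cannot all equal $a$. The projection $T''$ of $T'$ on $V$ belongs to $\mathcal T$.

The set $V$ contains every $x_h$. Indeed, setting $x_h=c_h$ and all other free variables to $a$ satisfies the formula, with $z_0=a,z_1,\dots,z_\ell$ a longest walk from $a$. The set $V$ also contains some $w_{sk}$, because all the $x_h$ can equal $a$ when $z_0=c_i$. Since $p$ is the largest arity, $V$ contains nothing else.

Put $w_{sk}$ at coordinate $i$. Then $T''$ is obtained from $T$ by moving the $i$th entry along $s-1$ arcs of $\pi_{ji}$ and one arc of $\pi_{jk}$. Both relations are reflexive, so $T''\supseteq T$, and maximality gives $T''=T$. Taking loops for the first $s-1$ arcs proves the claim.

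For $i,j,k$ as in the claim, and every $h\neq i$, we have
$$\pi_{jk}\subseteq\pi_{hi}\qquad\text{and}\qquad\pi_{jk}\neq\pi_{ih}.\tag{1}$$
For the inclusion, take $(e,e')\in\pi_{jk}$ and apply the claim to a tuple with $e$ at both $h$ and $i$. For the inequality, note that $(c_i,a)\in\pi_{ih}$, whereas $(c_i,a)\in\pi_{jk}$ would put $a^p$ in $T$.

Let $\rho$ be minimal under inclusion among the binary projections of $T$; then so is $\rho^{-1}$. Draw a *link* from $j$ to $k$ iff $\pi_{jk}=\rho$. By minimality, (1) gives two rules.

(I) If $h$ dominates $i$ and a link enters $i$, then no link leaves $i$, and a link goes from $h$ to a coordinate other than $i$.

(II) If $h$ dominates $i$ and a link leaves $i$, then no link enters $i$, and a link comes to $h$ from a coordinate other than $i$.

By (I), a coordinate with both an entering and a leaving link is dominated by no other. There is therefore at most one such coordinate. We find two.

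Take a link from $j$ to $k$. After replacing $\rho$ by $\rho^{-1}$ and exchanging the names if necessary, $j$ dominates $k$. By (I), no link leaves $k$, and there is a link from $j$ to some $k'\ne k$. If $k$ dominated $k'$, then (I) would give a link leaving $k$. So $k'$ dominates $k$, and (I) gives a link leaving $k'$. Thus $k'$ has links of both kinds.

It follows that $k'$ dominates $j$. By (II), no link enters $j$, and there is a link to $k'$ from some $j'\ne j$. If $j$ dominated $j'$, then (II) would give a link entering $j$. So $j'$ dominates $j$, and (II) gives a link entering $j'$. Thus $j'\neq k'$ also has links of both kinds, a contradiction. □

### 4.3 From Singleton Checks to Pairs

Singleton checks provide subdirect relations, whereas Proposition 6 needs reflexive projections. We obtain these by an induction over all pairs of a binary relation at once.

**Definition 4** (Balanced Relation). *Let $S\subseteq D^2$ and $p,q\ge1$. A relation $T\subseteq D^p\times D^q$ is* balanced on $S$ *iff:*

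(i) *every $(\bar x,\bar y)\in T$ has $(x_i,y_j)\in S$ for all $i,j$;*

(ii) *for all $(a,b)\in S$ and all $i,j$, it contains a tuple $(a^p,\bar y)$ with $y_j=b$ and a tuple $(\bar x,b^q)$ with $x_i=a$.*

**Proposition 7.** *If $\Gamma$ has no trap and $T\in\Gamma$ is balanced on $S$, then $(a^p,b^q)\in T$ for every $(a,b)\in S$.*

*Proof.* By Proposition 2, $\Gamma$ has an NU polymorphism. We use induction on $p+q$. If $p=1$ or $q=1$, the result is part of (ii). Otherwise, suppose that $(a,b)\in S$ and $(a^p,b^q)\notin T$.

Put $B=\{e\mid(e,b)\in S\}$ and $C=\{e\mid (a,e)\in S\}$. By (i) and (ii), the left slice of $T$ is subdirect on $B$. If $p=2$, it therefore suspends $a$. If $p\ge3$, consider the projections of $T$ on $(x_i,x_j,\bar y)$. They are balanced on $S$, so by induction they contain $(e,e,b^q)$ for all $e\in B$. Hence the binary projections of the left slice are reflexive on $B$. The symmetric statements hold for the right slice $K$, with $b$ and $C$.

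There is thus a relation $T'\subseteq D^2\times D^q$ in $\Gamma$ whose left slice suspends $a$ and whose right slice contains $K$. For $p=2$, take $T'=T$. For $p\ge3$, apply Proposition 6 in $\Delta(K)$. The right slice of $T'$ misses $b^q$, because its left slice misses $(a,a)$. If $q=2$, then $T'$ is a trap.

If $q\ge3$, restrict the last $q$ coordinates of $T'$ to $C$. This set belongs to $\Gamma$, being a projection of $K$, and the restriction does not change the left slice. Now apply Lemma 1 and Proposition 6 on the right side. We obtain a quaternary relation of $\Gamma$ whose right slice suspends $b$ and whose left slice contains that of $T'$. It misses $(a,a,b,b)$, so it is a trap. Both cases contradict the hypothesis. □

**Proposition 8.** *Let $\Gamma$ have no trap, and let $P$ be a SAC-consistent CN over $\Gamma$. If all locally consistent pairs on two variables $x,y$ are DC-consistent, then they all extend to solutions.*

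*Proof.* Let $S\in\Gamma$ be the relation formed by these pairs, and let $(a,b)\in S$. By Propositions 2 and 5, it suffices to show that $GAC(P|_{x=a,y=b})\ne\bot$. Suppose otherwise.

We unfold $P$ into trees. The formula $\Phi_0(z)$ consists of a copy of $z$, its root, restricted to $\mathrm{dom}(z)$. The formula $\Phi_{\ell+1}(z)$ adds to such a root a copy of each constraint on $z$, in which each other variable $w$ is the root of a fresh copy of $\Phi_\ell(w)$. Fix all copies of $x$ to $a$ and all copies of $y$ to $b$. The possible values of the root are then those that survive $\ell$ parallel rounds of GAC. So some $\Phi_\ell(z)$ becomes unsatisfiable.

Add an isolated copy of $x$ and one of $y$ to this formula. Let $T_0\in\Gamma$ be the relation that it defines on the $p$ copies of $x$ and the $q$ copies of $y$. Then $(a^p,b^q)\notin T_0$. Let $T\subseteq T_0$ be obtained by imposing $S(x_i,y_j)$ for all $i,j$.

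We check that $T$ satisfies (ii). For $(e,e')\in S$, dual consistency gives a box $U$ with $U_x=\{e\}$ and $e'\in U_y$. Necessarily $\{e\}\times U_y\subseteq S$. Since the formula is a forest, the assignment $y_j=e'$ extends to a satisfying assignment inside $U$. This gives a tuple $(e^p,\bar y)\in T$ with $y_j=e'$. The other half of (ii) is symmetric. So $T$ is balanced on $S$, which contradicts Proposition 7. □

*Proof of Theorem 5.* Conditions 5 and 6 are equivalent by Propositions 2 and 3.

Assume Condition 5. The sDC and SAC+CDC closures are SAC-consistent, and they are over $\Gamma$ by Proposition 1. Their values extend to solutions by Proposition 5, and the relevant pairs do so by Proposition 8. This gives Conditions 1, 2 and 3. Condition 4 follows from Condition 1, because s2SAC is stronger than sDC and preserves solutions.

If Condition 5 fails, take the CN and the pair of Proposition 4. The pair lies on the scope of a binary constraint and survives sDC, hence also SAC+CDC. It extends to no solution, and it is 2SAC-inconsistent because the equalities assign all four variables. So Conditions 1 to 4 all fail. □

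## 5. Consequences

Condition 6 makes the characterization effective.

**Corollary 1.** *The conditions of Theorem 5 are decidable for the closed language generated by a given finite set of relations. They can be tested in polynomial time for the language of all relations preserved by given idempotent operations, presented by their tables.*

*Proof.* There are $O(d^6)$ matrices $N$ and $L$. In the first case, search for a 4-ary or 8-ary polymorphism that maps the columns to $(a,a,b,b)$. In the second, close the columns under the given operations inside $D^4$. □

Under a stronger hypothesis, the removal of pairs need not be iterated.

**Corollary 2.** *If $\Gamma$ has a 4-ary NU polymorphism, then it satisfies the conditions of Theorem 5. Moreover, in a SAC-consistent CN over $\Gamma$, a pair extends to a solution iff it is DC-consistent.*

*Proof.* A trap is critical and has arity 4, so Theorem 1 excludes it.

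A pair that extends to a solution is DC-consistent. Conversely, suppose that a DC-consistent pair does not extend, and build $T_0$ as in the proof of Proposition 8. The two singleton checks show that $(a^p,b^q)$ is not missed on any set of coordinates with at most one copy of $x$, or at most one copy of $y$. A critical projection of $T_0$ thus has arity at least 4, contrary to Theorem 1. □

Once SAC holds, one singleton check per value therefore gives the whole minimal network. This covers the languages with a majority polymorphism. It also covers difference constraints $x-y\le c$ mixed with ternary constraints $x+y+z\ge c$, which are all preserved by the second largest of four arguments.

Theorem 5 applies well beyond Corollary 2, and the arity in Proposition 2 is asymptotically within a factor of 2 of the optimum.

**Proposition 9.** *For every $d\ge4$, some closed language on $d$ values has no trap and no NU polymorphism of arity at most $d(d-1)/2$.*

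*Proof.* Order $D$. Let $R$ have one coordinate for each two-element subset of $D$, ranging over that subset, and let it forbid only the tuple in which every coordinate takes its smaller value. Let $\Gamma$ be the closed language generated by $R$. Its polymorphisms are the idempotent operations that preserve $R$. Since $R$ is critical, Theorem 1 gives the bound on the arity.

We verify Condition 6. We may assume that $a_1,a_2\ne a$ and $b_1,b_2\neq b$, where for $N$ we put $a_1=a_2=a'$ and $b_1=b_2=b'$. Consider the sets $\{a,a_1\}$, $\{a,a_2\}$, $\{b,b_1\}$ and $\{b,b_2\}$.

Suppose that at most three of them are distinct. Let the 4-ary operation $g$ return its second largest argument when all arguments lie in one of these sets, and its largest argument otherwise. Among four tuples of $R$, either one takes the larger value at a coordinate not indexed by these sets, or two take the larger value at the same coordinate. So $g$ preserves $R$. It maps the columns $(a_1,a,b,b)$, $(a,a_2,b,b)$, $(a,a,b_1,b)$ and $(a,a,b,b_2)$ to $(a,a,b,b)$.

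If all four sets are distinct, then the matrix is $L$, and its rows are distinct and each contain three values. Preserving $R$ puts no condition on such lists of arguments. So the 8-ary maximum, modified to return $a,a,b,b$ on these four rows, is a polymorphism. □

## 6. Conclusion

For closed languages on finite domains, a single four-variable obstruction governs the exactness of dual consistency. In its absence, sDC computes the minimal network, SAC+CDC loses nothing on domains and existing binary constraints, and 2SAC removes nothing more. In its presence, neither sDC nor SAC+CDC is exact, and s2SAC is strictly stronger than sDC.

Two questions remain open. The first is whether four variables also suffice to test the exactness of PC on sets of binary relations closed under pp-definitions of binary relations. A quaternary trap may then be expressible only with auxiliary variables, which PC can exploit. The second is whether the single pass of Corollary 2 suffices for every closed language without traps.
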